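\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ps}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LOO}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MS}{\text{M-SVM}^2}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Exact Order of the Multi-Class Radius-Margin Bound\\
on Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The radius-margin bound of Monfrini and Guermeur controls the number
$\LOO_m$ of leave-one-out errors of the hard margin $Q$-category SVM of Lee,
Lin and Wahba, and of its quadratic loss variant, the $\MS$. It reads
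$\LOO_m \leq Q^3 K_m$, where $K_m$ is the squared diameter $\D_m^2$ of the
data times the squared norm of the machine scaled to unit margin. Its authors
conjectured that $Q^3$ can be replaced with $Q$. We show that in expectation
over an i.i.d.\ sample, the factor can be brought down to the order $\ln Q$,
and no further. The lower bound comes from an explicit distribution on which
the machine faces many coupon collector problems. The upper bound also holds
for the risk with high probability, and contains no logarithm of the sample
size. For bounds required to hold on every sample, we show that the hard
margin machine needs a factor of order at least $Q$, whereas the best factor
for the $\MS$ with soft margin parameter $C$ is of order $C \D_m^2$ as long as
this quantity is below $Q$.

\medskip
\noindent{\bf Keywords:} M-SVMs, radius-margin bound, leave-one-out error,
lower bounds, coupon collector.
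\end{abstract}

\section{Introduction}

The radius-margin bound \cite{Vap98} is a standard criterion for tuning a
bi-class support vector machine (SVM) \cite{ChaVapBouMuk02}. It can be
computed after a single training, and it dominates the leave-one-out error,
whose expectation is an expected risk \cite{LunBra69}. Monfrini and Guermeur
\cite{MonGue08} extended it to the hard margin multi-class SVM (M-SVM) of Lee,
Lin and Wahba \cite{LeeLinWah04}. They also introduced a soft margin machine,
the $\MS$, which inherits the bound through a change of kernel. In the
notation of Section~\ref{sec:machines}, their result is
$\LOO_m \leq Q^3 K_m$, and they conjectured that a factor $Q^2$ can be saved.
The machine and the bound were developed further in \cite{GueMon11}.

Other approaches suggest that a power of $Q$ is not the right price on random
data. Lei and co-workers \cite{LeiDogZhoKlo19} obtained risk bounds with a
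logarithmic dependence on $Q$ and the rate $m^{-1/2}$, where $m$ is the sample
size. The bounds of Reeve and Kab\'an \cite{ReeKab20} reach the rate $1/m$,
up to the cube of a logarithm involving both $m$ and $Q$. For the bi-class
SVM without bias, Hanneke and Kontorovich \cite{HanKon26} recently proved a
high probability bound with no superfluous logarithm. These results leave open
which function of $Q$ alone must multiply $K_m$, and whether it has to grow at
all.

This report shows that the answer is $\ln Q$, up to absolute constants. We
construct distributions for which
$\E \LOO_m \geq \frac{1}{2400} \ln (Q) \, \E K_m$, with $K_m$ as large as
desired, and we prove that
$\E \LOO_m \leq 1920 \ln (2Q) \, \E K_m + 72$ always holds. Both statements
apply to the hard margin machine and to the $\MS$, the first one for $C$ large
enough. As a bound on the expected risk, the result of \cite{MonGue08} can
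thus be improved by a factor of exact order $Q^3 / \ln Q$, which exceeds the
conjectured $Q^2$. The same construction shows that, for the hard margin
machine, an inequality valid on every sample cannot gain more than the order
$Q^2$. The additional gain is therefore out of reach of bounds of the kind
established in \cite{MonGue08,GueMon11}. For the $\MS$, we also determine how
the best factor valid on every sample grows with $C$, up to the order $Q$.

Section~\ref{sec:machines} defines the two machines and collects the
properties of their solutions. Section~\ref{sec:lower} describes the
construction and derives the lower bounds. Section~\ref{sec:upper} establishes
the matching upper bounds. Section~\ref{sec:conclusion} sums up and lists what
remains open.

\section{The Machines and Their Radius-Margin Bound}
\label{sec:machines}

\subsection{The learning problem}

We write $[n] = \{1, \ldots, n\}$. The set of categories is $[Q]$, with
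$Q \geq 2$. Descriptions are identified with their images in the feature
space, a separable Hilbert space $H$. A function $f : H \to \R^Q$ \emph{errs}
on $(x,y)$ if $f_k(x) \geq f_y(x)$ for some $k \neq y$. Given a sample
$((x_i,y_i))_{1 \leq i \leq m}$ with $m \geq 2$, $\LOO_m$ is the number of
indices $p$ such that the machine trained without $(x_p,y_p)$ errs on it.

When the examples are drawn independently from a probability measure $P$,
$R_m$ denotes the \emph{risk} of the machine trained on the first $m$ of them,
i.e., its probability of error under $P$. By exchangeability,
\begin{equation}
\label{eq:unbiased}
\E \LOO_{m+1} = (m+1) \, \E R_m .
\end{equation}
The canonical basis of $\R^Q$ is $(e_k)$, the vector $1_Q$ has all its
components equal to $1$, and $\bar e_k = e_k - \frac{1}{Q} 1_Q$.

\subsection{Training algorithms}

\begin{problem}[Hard margin M-SVM of Lee, Lin and Wahba]
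\label{pb:LLW}
Minimize $\frac12 \sum_k \|w_k\|^2$ over the functions
$h = (\ps{w_k, \cdot} + b_k)_{k \in [Q]}$ such that $\sum_k h_k = 0$ and
$$
h_k(x_i) \leq - \frac{1}{Q-1}, \quad (i \in [m],\ k \neq y_i).
$$
\end{problem}

The change of variables $f_k = ((Q-1) h_k + 1)/Q$ leaves the decisions
unchanged. For affine functions $f, f' : H \to \R^Q$ with weight vectors
$(v_k)$ and $(v'_k)$, we set $\ps{f,f'} = \sum_k \ps{v_k,v'_k}$ and
$\|f\|^2 = \ps{f,f}$. The biases play no part in these quantities. Let
$\mathcal F$ be the set of affine functions such that $\sum_k f_k = 1$.
Problem~\ref{pb:LLW} becomes the following one.

\begin{problem}[Hard margin M-SVM, normalized form]
\label{pb:norm}
Minimize $\|f\|^2$ over the functions $f \in \mathcal F$ such that
$$
f_k(x_i) \leq 0, \quad (i \in [m],\ k \neq y_i).
$$
\end{problem}

A feasible function satisfies $f_{y_i}(x_i) \geq 1$. Whenever we deal with the
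hard margin machine, the samples are assumed to be feasible, almost surely if
they are random. A solution then exists, and its weight vectors lie in the
span of the $x_i$. If the sample contains a single category, every solution is
constant and predicts this category.

We define the $\MS$ by the change of kernel that gives its dual formulation
(Problem~5 in \cite{MonGue08}).

\begin{definition}[$\MS$]
Let $C > 0$. The $\MS$ is the solution of Problem~\ref{pb:norm} for the
\emph{augmented points} $\tilde x_i = x_i + (2C)^{-1/2} \psi_i$, where the
$\psi_i$ are orthonormal vectors orthogonal to $H$.
\end{definition}

This problem is always feasible, since the $\tilde x_i$ are linearly
independent. The outputs at a test point are the same whether or not this
point is augmented with a new vector $\psi$.

\subsection{The radius-margin bound}

\begin{definition}
Let $f$ be the trained machine and $\D_m$ the diameter of the smallest ball
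containing the training points. We set
$$
K_m = \D_m^2 \|f\|^2 .
$$
For the $\MS$, both factors are computed in the augmented space.
\end{definition}

Adding an example cannot decrease either factor, so that $K_m \leq K_{m+1}$.
Proposition~3 in \cite{MonGue08} expresses the norm in terms of the
geometrical margins $\gamma_{kl}$ and their corrections $d_{\text{LLW},kl}$:
$$
\sum_{k<l} \left( \frac{1 + d_{\text{LLW},kl}}{\gamma_{kl}} \right)^2
= \frac{(Q-1)^2}{Q} \sum_k \|w_k\|^2 = Q \|f\|^2 .
$$
Theorem~2 in \cite{MonGue08} bounds $\LOO_m$ by $Q^2 \D_m^2$ times this sum,
that is, by $Q^3 K_m$. The conjectured bound is $Q K_m$.

\subsection{Properties of the solution}

We say that the training example $(x_i,y_i)$ is \emph{active} for $f_k$ if
$y_i \neq k$ and $f_k(x_i) = 0$.

\begin{proposition}
\label{prop:basic}
Let $f$ solve Problem~\ref{pb:norm} for a sample containing $q \geq 2$
categories.
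\begin{enumerate}
\item[(i)] We have $K_m \geq q$, and every $f_k$ has an active example.
\item[(ii)] Every feasible $g$ satisfies $\ps{f, g-f} \geq 0$, and thus
$\|g-f\|^2 \leq \|g\|^2 - \|f\|^2$. The solution is unique.
\item[(iii)] Let $0 \leq \tau < 1/Q$. If $g \in \mathcal F$ satisfies
$g_k(x_i) \leq \tau$ for all $i$ and all $k \neq y_i$, then
$\|f\|^2 - \|g\|^2 \leq 2 Q \tau \|f\|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If category $k$ is present, $f_k$ is at least $1$ at one training point
and at most $0$ at another. Hence $\D_m \|v_k\| \geq 1$, and $K_m \geq q$.
Let $\mu_k = \max_{i : y_i \neq k} f_k(x_i) \leq 0$ and $\mu = \sum_k \mu_k$.
The function with components $(f_k - \mu_k)/(1-\mu)$ is feasible and has norm
$\|f\|/(1-\mu)$. Since $\|f\| > 0$, all the $\mu_k$ vanish.

(ii) The first inequality is the optimality condition on a convex set, and the
second one follows by expanding the square. The weight vectors are thus
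unique, and the equations $\mu_k = 0$ determine the biases.

(iii) The function with components $(g_k - \tau)/(1 - Q\tau)$ is feasible, so
that $\|g\|^2 \geq (1 - Q\tau)^2 \|f\|^2$.
\end{proof}

Suppose that vectors $c_i \in \R^Q$ represent the weight vectors of $f$ in the
sense that
\begin{equation}
\label{eq:rep}
\sum_i c_i = 0, \qquad v_k = \sum_i c_{ik} x_i \quad (k \in [Q]).
\end{equation}
Then, for every affine function $g$,
\begin{equation}
\label{eq:pairing}
\ps{f,g} = \sum_i c_i^T g(x_i).
\end{equation}

\begin{proposition}
\label{prop:certificate}
Consider a sample containing at least two categories, and
$f \in \mathcal F$ such that $f(x_i) = e_{y_i}$ for all $i$. Suppose that
(\ref{eq:rep}) holds with $c_{iy_i} = \max_k c_{ik}$ for all $i$. Then $f$
solves Problem~\ref{pb:norm}. Moreover, if $f$ is extended to the augmented
space with the same weight vectors, the $\MS$ $\tilde f$ satisfies
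$$
\|\tilde f - f\|^2 \leq \frac{1}{2C} \sum_i \|c_i\|^2 .
$$
\end{proposition}

\begin{proof}
If $g$ is feasible, then
$$
c_i^T g(x_i) = c_{iy_i} + \sum_{k \neq y_i} (c_{ik} - c_{iy_i}) g_k(x_i)
\geq c_{iy_i} = c_i^T f(x_i).
$$
By (\ref{eq:pairing}), $\ps{f,g} \geq \|f\|^2$, which proves that $f$ is
optimal. The same computation applies to $\tilde f(\tilde x_i)$ and gives
$$
\|f\|^2 \leq \sum_k \Big\langle \tilde v_k, \sum_i c_{ik} \tilde x_i
\Big\rangle
\leq \frac12 \|\tilde f\|^2
+ \frac12 \Big( \|f\|^2 + \frac{1}{2C} \sum_i \|c_i\|^2 \Big).
$$
Thus $\|f\|^2 - \|\tilde f\|^2 \leq \frac{1}{2C} \sum_i \|c_i\|^2$. As $f$ is
feasible for the augmented points, Proposition~\ref{prop:basic}(ii) concludes
the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Motivation and principle}

The constant function $\frac1Q 1_Q$ violates each constraint of
Problem~\ref{pb:norm} by only $1/Q$. As a result, about $Q$ examples can carry
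multipliers of order one while adding only a constant to $\|f\|^2$. We arrange
such examples in groups, near the vertices of a simplex. When exactly one
member of a group is missing from the sample, the cheapest way to fit the
others is to misclassify it. If a group has $N$ members, this situation is
typical when each of them has probability about $\ln(N)/m$. Each group then
contributes a constant to $K_m$, and about $\ln(N)/m$ to the risk.

Coupon collecting is a classical source of logarithms in lower bounds for
consistent and proper learners \cite{AueOrt07,BouHanMorZhi20}. Here the
missing point is located by the minimization of the norm itself. On our
examples the machine interpolates the vectors $e_{y_i}$, a phenomenon studied
for other M-SVMs in \cite{WanMutThr21}.

\subsection{The construction}

Let $Q \geq 3$, $2 \leq N \leq Q-1$ and $r \geq 1$ be integers, and set
$$
\omega = (3r)^{-1/2}, \qquad \varepsilon = \frac{3}{N+1} \leq 1 .
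$$
A \emph{group} is a pair $G = (k,s) \in [Q] \times [r]$. We write $k = k(G)$
and call $s$ the \emph{layer} of $G$. The space $H$ is the orthogonal sum of
$\R^Q$ and of one copy of $\R^{N+1}$ per group. In the copy attached to $G$,
let $z_{G,1}, \ldots, z_{G,N}$ be the first $N$ basis vectors, each minus the
mean of all $N+1$ basis vectors. Thus
$$
\ps{z_{G,j}, z_{G,j'}} = \ind{j = j'} - \frac{1}{N+1}.
$$
The set $\mathcal Z$ consists of the following labelled points:
\begin{itemize}
\item for $l \in [Q]$, the \emph{anchor} $a_l = \omega \bar e_l$, with label
$l$;
\item for each group $G$ and each $j \in [N]$, the \emph{rare point}
$$
x_{G,j} = \omega \left( \bar e_{y(G,j)} + \varepsilon \bar e_{k(G)} \right)
+ z_{G,j},
$$
with label $y(G,j) = k(G) + j$ modulo $Q$.
\end{itemize}
The labels in a group $G$ are distinct, and differ from $k(G)$. In each layer,
every label is carried by exactly $N$ rare points.

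\begin{lemma}[Explicit solution]
\label{lemma:solution}
Consider a sample of elements of $\mathcal Z$, possibly with repetitions,
which contains all the anchors. Let $T_G$ be the set of indices $j$ such that
$x_{G,j}$ is in the sample, and let $\lambda_G = 3/(N + 1 - |T_G|)$. The hard
margin machine $f$ satisfies $\|f\|^2 \leq 12 r Q$, $f(a_l) = e_l$, and
\begin{equation}
\label{eq:values}
f(x_{G,j}) = e_{y(G,j)} + \lambda_G \ind{j \notin T_G} \, \bar e_{k(G)} .
\end{equation}
It fulfils the hypotheses of Proposition~\ref{prop:certificate} with
$\sum_i \|c_i\|^2 \leq 144 r^2 Q N$.
\end{lemma}

\begin{proof}
Let $\zeta_G = \lambda_G \sum_{j \in T_G} z_{G,j}$. We have
$\lambda_G \leq 3$ and
$$
\ps{\zeta_G, z_{G,j}} = \varepsilon - \lambda_G \ind{j \notin T_G},
\qquad
\|\zeta_G\|^2 = \lambda_G |T_G| \varepsilon \leq 9 .
$$
Define $f \in \mathcal F$ by
$$
f(x) = \frac1Q 1_Q + \frac{1}{\omega} \sum_l \ps{\bar e_l, x} \bar e_l
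- \sum_G \ps{\zeta_G, x} \bar e_{k(G)} .
$$
The matrix $\sum_l \bar e_l \bar e_l^T$ is the orthogonal projection of $\R^Q$
onto $1_Q^\perp$. Hence $f$ takes the announced values, and
$$
\|f\|^2 = 3r(Q-1) + \Big( 1 - \frac1Q \Big) \sum_G \|\zeta_G\|^2 \leq 12 r Q .
$$

It remains to exhibit the vectors $c_i$. We attach one to a single copy of
each point of the sample, and give the null vector to the other copies. Let
$\theta_{G,j} = e_{y(G,j)} + \varepsilon \bar e_{k(G)}$. Its components
$\theta_{G,j,l}$ sum to $1$, and
$x_{G,j} = \sum_l \theta_{G,j,l} a_l + z_{G,j}$. For the rare points of the
sample and for the anchors, we set respectively
$$
c_{G,j} = - \lambda_G \bar e_{k(G)}, \qquad
c_l = 3r \bar e_l - \sum_G \sum_{j \in T_G} \theta_{G,j,l} \, c_{G,j} .
$$
These vectors sum to zero, and
$$
\sum_l c_l a_l^T + \sum_G \sum_{j \in T_G} c_{G,j} x_{G,j}^T
= \frac{1}{\omega} \sum_l \bar e_l \bar e_l^T
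- \sum_G \bar e_{k(G)} \zeta_G^T .
$$
This is (\ref{eq:rep}). Since $y(G,j) \neq k(G)$, the component of $c_{G,j}$
of index $y(G,j)$ is maximal.

As for the anchors, $c_l = \sum_k A_{lk} \bar e_k$, with
$$
A_{lk} = 3r \ind{k=l} + B_{lk} + t_k \Big( \ind{k=l} - \frac1Q \Big).
$$
Here $t_k = \sum_{G : k(G) = k} \|\zeta_G\|^2 \in [0,9r]$, and $B_{lk}$ is the
sum of the $\lambda_G$ over the groups with $k(G) = k$ that have a point of
label $l$ in the sample. Thus $0 \leq B_{lk} \leq 3r$, and
$A_{lk} \leq 3r \leq A_{ll}$ for $k \neq l$. The vector $c_l$ is obtained from
$(A_{lk})_k$ by subtracting the mean, so its component of index $l$ is
maximal. By Proposition~\ref{prop:certificate}, $f$ is the solution.

For given $l$, at most $N$ of the $B_{lk}$ are nonzero. The triangle
inequality gives $\|c_l\| \leq 3r + 3r\sqrt N + 9r$, whence
$\|c_l\|^2 \leq 135 r^2 N$ because $N \geq 2$. The rare points contribute at
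most $9 r Q N$ to $\sum_i \|c_i\|^2$, and the last claim follows.
\end{proof}

Given a sample, we call a rare point \emph{isolated} if it is missing, while
the sample contains all the anchors, the $N-1$ other points of its group, and
the $N-1$ other rare points with the same layer and the same label.

\begin{lemma}[Errors on isolated points]
\label{lemma:isolated}
Consider the hard margin machine, or the $\MS$ with $C \geq 10^6 r^2 N$. For
every sample of elements of $\mathcal Z$, we have $\D_m^2 \leq 8$ and
$K_m \leq 96 r Q$, and the machine errs on all the isolated points but at most
$rQ/50$.
\end{lemma}

\begin{proof}
Since $\ps{\bar e_k, \bar e_l} < 0$ for $k \neq l$, the points of
$\mathcal Z$ have squared norm at most $2\omega^2 + 1 \leq 5/3$. After
augmentation, it is at most $2$. All the points thus lie in a ball of diameter
$\sqrt 8$. The function that Lemma~\ref{lemma:solution} associates with the
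whole set $\mathcal Z$ is feasible for every sample, augmented or not. This
gives $K_m \leq 96 r Q$.

Suppose that there is an isolated point. Then Lemma~\ref{lemma:solution}
applies. At every isolated point $x_{G,j}$, we have $\lambda_G = 3/2$, and
(\ref{eq:values}) gives
\begin{equation}
\label{eq:gap}
f_{k(G)}(x_{G,j}) - f_{y(G,j)}(x_{G,j}) = \frac12 .
\end{equation}
The hard margin machine therefore errs on all of them.

For the $\MS$, Proposition~\ref{prop:certificate} gives
$\|\tilde f - f\|^2 \leq 72 r^2 Q N / C$. Call category $k$ \emph{bad} if
$\|\tilde v_k - v_k\|^2 \geq 1/128$. There are at most
$9216 \, r^2 Q N / C \leq Q/100$ bad categories. At an example which is active
for $\tilde f_k$, both $\tilde f_k$ and $f_k$ vanish. If $k$ is not bad, we
thus have $|\tilde f_k - f_k| < \sqrt{8/128} = 1/4$ on the whole ball. By
(\ref{eq:gap}), the $\MS$ errs on an isolated point $x_{G,j}$ unless $k(G)$ or
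$y(G,j)$ is bad. In each layer, a given category is $k(G)$ for at most one
isolated point, and $y(G,j)$ for at most one. The number of exceptions is at
most $2r \cdot Q/100$.
\end{proof}

\subsection{Lower bounds on the leave-one-out error}

\begin{theorem}[Lower bounds]
\label{th:lower}
Let $Q \geq 3$, $2 \leq N \leq Q-1$ and $r \geq 1$. Consider the hard margin
machine, or the $\MS$ with $C \geq 10^6 r^2 N$.
\begin{enumerate}
\item[(a)] For every $m \geq 2 r Q N \ln(4Q)$, there is a probability measure
on $\mathcal Z$, with equiprobable categories, such that
$$
\E R_m \geq \frac{r Q \ln(4N)}{25 \, m}
\qquad \text{and} \qquad
\E \LOO_{m+1} \geq \frac{r Q \ln(4N)}{25}
\geq \frac{\ln(4N)}{2400} \, \E K_{m+1} .
$$
\item[(b)] There is a sample of elements of $\mathcal Z$, containing all the
categories, such that
$$
\LOO_m \geq \frac{r Q N}{3} \geq \frac{N}{288} K_m .
$$
\end{enumerate}
\end{theorem}

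\begin{proof}
(a) Let $\eta = \ln(4N)/m$, so that $\eta \leq 1/(2rQN) \leq 1/12$. Give each
rare point the mass $p = 1 - e^{-\eta}$, and divide the remaining mass equally
among the anchors. We have $\frac{23}{24} \eta \leq p \leq \eta$, so each
anchor has mass at least $1/(2Q)$. In a sample of size $m$, a given rare point
is missing with probability $1/(4N)$, and a given anchor with probability at
most $e^{-m/(2Q)} \leq 1/(4Q)$.

Conditionally on the absence of a given rare point, the examples remain
independent and the masses of the other points increase. By the union bound,
this rare point is isolated with probability at least
$$
\frac{1}{4N} \left( 1 - \frac{2(N-1)}{4N} - \frac14 \right)
\geq \frac{1}{16N}.
$$
There are $rQN$ rare points. By Lemma~\ref{lemma:isolated},
$$
\E R_m \geq p \, r Q \left( \frac{1}{16} - \frac{1}{50} \right)
\geq \frac{r Q \eta}{25}.
$$
The other inequalities follow from (\ref{eq:unbiased}) and
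$K_{m+1} \leq 96 r Q$.

(b) Form a random set $S$ by taking all the anchors, and omitting each rare
point independently with probability $1/(4N)$. A rare point is isolated with
probability at least $1/(8N)$. By Lemma~\ref{lemma:isolated}, the expected
number of omitted points on which the machine errs is at least
$rQ (1/8 - 1/50) \geq rQ/10$. For a rare point $x$, the event that the machine
trained on $S \setminus \{x\}$ errs on $x$ is independent of the event
$x \in S$, and $x$ is $4N-1$ times more likely to be present than omitted. The
expected number of leave-one-out errors on $S$ is thus at least
$(4N-1) r Q / 10 \geq r Q N / 3$. Some realization of $S$ reaches this value.
\end{proof}

With $N = Q-1$, the two factors are of order $\ln Q$ and $Q$.

\begin{remark}
The logarithm is due to the machine, and not to the difficulty of the
distribution. The set $\mathcal Z$ lies in the centered ball of radius
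$\sqrt 2$, and it is separated with unit margin by a linear function of
squared norm at most $12 r Q$. The multi-class perceptron therefore makes at
most $48 r Q$ mistakes on it \cite{CraSin03}. One of its first $m$ iterates,
chosen uniformly, has expected risk at most $48 r Q / m$.
\end{remark}

\section{Matching Radius-Margin Bounds}
\label{sec:upper}

\subsection{A bound for the $\MS$ on every sample}

We start with the counterpart of Theorem~\ref{th:lower}(b). It also shows that
the lower bounds for the $\MS$ require $C$ to grow. The proof is a stability
argument in the spirit of \cite{BouEli02}, in which the active examples are
used to control the biases.

\begin{theorem}
\label{th:every}
For every sample of size $m \geq 2$, the $\MS$ satisfies
$$
\LOO_m \leq 6 \, C \D_m^2 K_m .
$$
\end{theorem}

\begin{proof}
If the sample contains one category, $\LOO_m = 0$. Suppose that it contains
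$q \geq 2$ categories, and let $f$ be the solution in the augmented space. By
the Kuhn-Tucker conditions (Section~2.3 of \cite{MonGue08}), (\ref{eq:rep})
holds for the points $\tilde x_i$ with
$c_{ik} = \frac1Q \sum_l \alpha_{il} - \alpha_{ik}$, where
$\alpha_{ik} \geq 0$ vanishes unless example $i$ is active for $f_k$. Keeping
only the components of the $v_k$ along the $\psi_i$, we get
\begin{equation}
\label{eq:budget}
\sum_i \|c_i\|^2 \leq 2C \|f\|^2 .
\end{equation}

Call an example \emph{exceptional} if it is the only active example of some
$f_k$. By uniqueness of the solution, all the absent categories have the same
function $f_k$. There are thus at most $q + 1 \leq \frac32 K_m$ exceptional
examples.

Consider a leave-one-out error at an index $p$ which is not exceptional. Every
$f_k$ has an active example among the remaining ones, so these contain at
least two categories. Let $f'$ be the machine trained on them, and
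$\Delta = f - f'$. The function $\Delta_k$ is nonpositive at an active example
of $f'_k$, and nonnegative at an active example of $f_k$ of index other than
$p$. Hence $|\Delta_k(\tilde x_p)| \leq \D_m \|v_k - v'_k\|$, and
$\|\Delta(\tilde x_p)\| \leq \D_m \|\Delta\|$. For $i \neq p$, we have
$c_i^T \Delta(\tilde x_i) = \sum_k \alpha_{ik} f'_k(\tilde x_i) \leq 0$.
Proposition~\ref{prop:basic}(ii) gives $\ps{f', \Delta} \geq 0$. By
(\ref{eq:pairing}),
$$
\frac{\|\Delta(\tilde x_p)\|^2}{\D_m^2} \leq \|\Delta\|^2
\leq \ps{f, \Delta} \leq c_p^T \Delta(\tilde x_p)
\leq \|c_p\| \, \|\Delta(\tilde x_p)\| .
$$
Since $f'$ errs, $\Delta_{y_p}(\tilde x_p) - \Delta_k(\tilde x_p) \geq 1$ for
some $k$. Thus $\|\Delta(\tilde x_p)\|^2 \geq 1/2$ and
$\|c_p\|^2 \geq 1/(2 \D_m^4)$. By (\ref{eq:budget}), there are at most
$4 C \D_m^2 K_m$ such indices. Finally,
$C \D_m^2 \geq C \|\tilde x_1 - \tilde x_2\|^2 \geq 1$, so the exceptional
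examples add at most $\frac32 C \D_m^2 K_m$.
\end{proof}

\subsection{Exploration of a double sample}
\label{sec:exploration}

We now turn to random samples. The idea is to find about $Q^3 K_m$ examples
which determine the machine approximately, so that a margin bound has to deal
with these examples only. The approximation is then refined geometrically.

Adding violated constraints until none remains is the principle of Clarkson's
algorithm \cite{Cla95} and of maximum margin coresets \cite{HarRotZim07}. The
paired sample and the type of exponential inequality used below are those of
\cite{SteZak20}. The Gaussian perturbation comes from PAC-Bayesian margin
bounds \cite{LanSha02}, and its use at several scales is related to
\cite{AudBou07}. The bi-class proof of \cite{HanKon26} also reveals the status
of the examples one at a time, but it selects them by a variance criterion.

Fix $m$ pairs of labelled points, and assume without loss of generality that
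these $2m$ points span $H$. A vector $\sigma$, uniform on $\{0,1\}^m$,
designates one point of each pair as a \emph{training point}, the other one
being a \emph{test point}. We assume that the training sample is feasible for
every $\sigma$. Let $f$, $\D$ and $K = \D^2 \|f\|^2$ be the solution of
Problem~\ref{pb:norm} and the quantities associated with this sample. Let
$\mathcal E$ be the number of test points on which $f$ errs.

Initially, all the pairs are \emph{closed}. To \emph{query} a point of a
closed pair is to reveal the corresponding bit of $\sigma$, which opens the
pair. The query is a \emph{success} if the queried point is the training
point. In the following procedure, all choices are made by a fixed rule that
depends only on the bits already revealed.

\medskip\noindent{\bf Phase $0$.}
\begin{enumerate}
\item Query a point of the first pair. Let $(x_\circ, y_\circ)$ be the
training point of this pair.
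\item Among the points of the closed pairs, query one that is farthest from
$x_\circ$. Repeat until a success occurs or no pair is closed. Let $\rho$ be
the largest distance from $x_\circ$ to a revealed training point.
\item As long as all the revealed training points have label $y_\circ$ and a
closed pair contains a point with another label, query such a point.
\end{enumerate}
This phase has at most three successes. We have $\rho \leq \D$. All the
training points, and all the points of the pairs still closed, are within
distance $\rho$ of $x_\circ$.

If all the revealed training points still have label $y_\circ$, the procedure
stops. In that case, all the points of the closed pairs have this label too,
and $f$ classifies them correctly. Otherwise $\rho > 0$ and we go on, denoting
by $g$ the solution of Problem~\ref{pb:norm} for the training points revealed
so far.

\medskip\noindent{\bf Phase $j \geq 1$.}
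Let $\tau_j = 8^{-j}/Q$. As long as a closed pair contains a point $(x,y)$
such that $g_k(x) > \tau_j$ for some $k \neq y$, query such a point and update
$g$. Let $g^j$ be the value of $g$ at the end of the phase.

\medskip
There are finitely many values of $\sigma$ and at most $m$ queries for each.
Hence there is an integer $J \geq 1$, independent of $\sigma$, such that no
query takes place after phase $J$. The function $g^J$ satisfies the
constraints of all the points of the pairs that remain closed, since
$\tau_j \to 0$. It is thus feasible for the whole training sample, so that
$g^J = f$. In all cases, \emph{the errors of $f$ are located in opened pairs}.

We denote by $n_j$ the number of queries of phase $j$, by $s_j$ the number of
its successes, and by $\mathcal E_j$ the number of errors of $f$ in the pairs
that it opens. To an element $u = (u_k, u'_k)_{k \in [Q]}$ of the Euclidean
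space $U = (H \times \R)^Q$, we associate the affine function $F^u$ given by
$$
F^u_k(x) = \frac{\ps{u_k, x - x_\circ}}{\rho} + u'_k .
$$
With the convention $g^0 = 0$, let $\mu^j \in U$ be defined for $j \geq 1$ by
$F^{\mu^j} = f - g^{j-1}$.

\begin{lemma}
\label{lemma:phases}
If the procedure goes beyond phase $0$, then
$$
s_j \leq 16 \cdot 8^j Q^3 K \quad (j \geq 1), \qquad
\|\mu^1\|^2 \leq 2K, \qquad
\|\mu^j\|^2 \leq 7 \cdot 8^{1-j} K \quad (j \geq 2).
$$
\end{lemma}

\begin{proof}
For $j \geq 1$, the function $g^j$ violates no training constraint by more
than $\tau_j$. Items (ii) and (iii) of Proposition~\ref{prop:basic} give
\begin{equation}
\label{eq:residual}
\|f - g^j\|^2 \leq \|f\|^2 - \|g^j\|^2 \leq 2 \cdot 8^{-j} \|f\|^2 .
\end{equation}
The quantity $\|g\|^2$ never decreases and never exceeds $\|f\|^2$. During
phase $j$, it thus increases by at most $2 \cdot 8^{1-j} \|f\|^2$, a bound
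which is trivially true for $j = 1$.

Consider a success of phase $j$, at a point $(x,y)$ with $g_k(x) > \tau_j$.
Let $g'$ be the updated solution, and let $(v_l)$ and $(v'_l)$ be the weight
vectors of $g$ and $g'$. For each $l$, the function $g'_l - g_l$ is
nonpositive at an active example of $g_l$, so that
$(g'_l - g_l)(x) \leq \D \|v'_l - v_l\|$. Since $g'_k(x) \leq 0$ and the
components of $g' - g$ sum to zero,
$$
\tau_j < \sum_{l \neq k} (g'_l - g_l)(x) \leq \D \sqrt Q \, \|g' - g\| .
$$
By Proposition~\ref{prop:basic}(ii), each success increases $\|g\|^2$ by at
least $\tau_j^2 / (Q \D^2)$. The bound on $s_j$ follows.

Each $f_k$ vanishes at a training point, which is within distance $\rho$ of
$x_\circ$. Consequently,
$$
\|\mu^1\|^2 = \rho^2 \|f\|^2 + \sum_k f_k(x_\circ)^2
\leq 2 \rho^2 \|f\|^2 \leq 2K .
$$
For $j \geq 2$, let $\Delta = f - g^{j-1}$, with weight vectors $(d_k)$. We
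have $\Delta_k \leq 0$ at an active example of $g^{j-1}_k$, and
$\Delta_k \geq -\tau_{j-1}$ at an active example of $f_k$. Thus
$|\Delta_k(x_\circ)| \leq \rho \|d_k\| + \tau_{j-1}$. Using
(\ref{eq:residual}) and $K \geq 2$, we obtain
$$
\|\mu^j\|^2 \leq 3 \rho^2 \|\Delta\|^2 + 2 Q \tau_{j-1}^2
\leq 6 \cdot 8^{1-j} K + \frac{2 \cdot 64^{1-j}}{Q}
\leq 7 \cdot 8^{1-j} K .
$$
\end{proof}

\subsection{Key lemma}

\begin{lemma}[Key lemma for a double sample]
\label{lemma:key}
In the setting of Section~\ref{sec:exploration},
$$
\E_\sigma \exp \left( \frac{\mathcal E}{12} - 80 K \ln(2Q) \right) \leq e^3 .
$$
\end{lemma}

\begin{proof}
For $j \geq 1$, let
$$
\beta_j = 32 \ln(2^j Q), \qquad \pi_j = Q e^{-\beta_j/8} = 16^{-j} Q^{-3} .
$$
Fix $\mathbf u = (u^1, \ldots, u^J) \in U^J$. Just before each query, we
attach a number $\ell(z) \in [0,1]$ to both points $z$ of the pair concerned.
In phase $0$, $\ell(z) = \ind{z \text{ is queried}}$. In phase $j \geq 1$,
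$$
\ell(z) = \frac12 \ind{g^{j-1} + F^{u^j} \text{ errs on } z}
+ \pi_j \ind{z \text{ is queried}} .
$$
These numbers depend only on $\mathbf u$ and on the bits already revealed.
Define
$$
M(\sigma, \mathbf u) = \frac13 \sum_{\text{queries}}
\big( \ell(\text{test point}) - 2 \, \ell(\text{training point}) \big).
$$
For $(a,b) \in [0,1]^2$,
$$
\frac12 \left( e^{(a-2b)/3} + e^{(b-2a)/3} \right) \leq 1 .
$$
Indeed, the left-hand side is convex, and the inequality holds at the four
corners because $e^{1/3} + e^{-2/3} < 2$. Each revealed bit is uniform given
the previous ones. Successive conditionings thus give
$\E_\sigma e^{M(\sigma, \mathbf u)} \leq 1$. Let $\Pi$ be the law on $U^J$
under which the $u^j$ are independent centered Gaussian vectors with
covariance matrices $\beta_j^{-1} I$. It does not depend on $\sigma$, so that
\begin{equation}
\label{eq:martingale}
\E_\sigma \int e^{M(\sigma, \mathbf u)} \, d\Pi(\mathbf u) \leq 1 .
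\end{equation}

We now fix $\sigma$ and show that
\begin{equation}
\label{eq:goal}
\ln \int e^{M} d\Pi \geq \frac{\mathcal E}{12} - 3 - 80 K \ln(2Q).
\end{equation}
Phase $0$ contributes $n_0 - 3 s_0 \geq \mathcal E_0 - 9$ to $3M$. This proves
(\ref{eq:goal}) if the procedure stops there. Otherwise, let $\Pi_\sigma$ be
the translate of $\Pi$ with mean $(\mu^1, \ldots, \mu^J)$. A change of measure
and Jensen's inequality give
\begin{equation}
\label{eq:DV}
\ln \int e^{M} d\Pi \geq \int M \, d\Pi_\sigma
- \frac12 \sum_{j=1}^J \beta_j \|\mu^j\|^2 ,
\end{equation}
the subtracted term being the Kullback-Leibler divergence of $\Pi_\sigma$ from
$\Pi$. By Lemma~\ref{lemma:phases} and $\beta_j \leq 32 j \ln(2Q)$, this term
is at most
\begin{equation}
\label{eq:KL}
\Big( 32 + 112 \sum_{j \geq 2} j \, 8^{1-j} \Big) K \ln(2Q)
= \Big( 32 + 112 \cdot \frac{15}{49} \Big) K \ln(2Q)
\leq 67 K \ln(2Q).
\end{equation}

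Let $(x,y)$ belong to a pair opened in phase $j \geq 1$. Then
$\|x - x_\circ\| \leq \rho$. Under $\Pi_\sigma$, the vector
$(g^{j-1} + F^{u^j})(x)$ is therefore $f(x)$ plus a vector of independent
centered Gaussian variables with variance at most $2/\beta_j$. The difference
of two of these variables has variance at most $4/\beta_j$.

If $(x,y)$ is a training point, then $f_y(x) - f_k(x) \geq 1$ for all
$k \neq y$, and the perturbed function errs with probability at most
$Q e^{-\beta_j/8} = \pi_j$. If it is a test point on which $f$ errs, the
perturbed function errs with probability at least $1/2$, by symmetry. The
contribution of phase $j$ to $3 \int M \, d\Pi_\sigma$ is thus at least
$$
\frac{\mathcal E_j}{4} - \pi_j n_j + \pi_j (n_j - 3 s_j)
= \frac{\mathcal E_j}{4} - 3 \pi_j s_j .
$$
Lemma~\ref{lemma:phases} gives $\pi_j s_j \leq 16 \cdot 2^{-j} K$. Since
$\mathcal E = \sum_{j=0}^J \mathcal E_j$, summing over the phases yields
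$$
\int M \, d\Pi_\sigma \geq \frac{\mathcal E}{12} - 3 - 16 K .
$$
Together with (\ref{eq:DV}), (\ref{eq:KL}) and $16 \leq 13 \ln(2Q)$, this
proves (\ref{eq:goal}). The lemma then follows from (\ref{eq:martingale}).
\end{proof}

\subsection{Radius-margin bound on random samples}

\begin{theorem}[Logarithmic radius-margin bound]
\label{th:upper}
Consider the hard margin machine, or the $\MS$ with any $C > 0$, trained on
$m$ independent examples of law $P$. For every $\delta \in (0,1)$, with
probability at least $1 - \delta$,
$$
R_m \leq \frac{960 \, K_m \ln(2Q) + 36 + 12 \ln(1/\delta)}{m}.
$$
Furthermore,
$$
\E R_m \leq \frac{960 \ln(2Q) \, \E K_m + 36}{m},
\qquad
\E \LOO_{m+1} \leq 1920 \ln(2Q) \, \E K_{m+1} + 72 .
$$
\end{theorem}

\begin{proof}
Draw $2m$ independent examples and arrange them in pairs. In the case of the
$\MS$, augment them with $2m$ orthonormal vectors, which does not alter the
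outputs at the test points. Almost surely, the $2^m$ possible training samples
are feasible, so Lemma~\ref{lemma:key} applies conditionally on the examples.
Unconditionally, the training points and the test points form two independent
samples of law $P^m$. The expectation of $\mathcal E$ given the training
sample is $m R_m$. By the conditional Jensen inequality,
$$
\E \exp \left( \frac{m R_m}{12} - 80 K_m \ln(2Q) \right) \leq e^3 .
$$
Markov's inequality gives the first claim, and Jensen's inequality the second
one. The third one results from (\ref{eq:unbiased}), $m + 1 \leq 2m$ and
$K_m \leq K_{m+1}$.
\end{proof}

To compare the bounds, consider the $\MS$ under the constraint
$C \D_m^2 \leq t$. Let $A(Q,t)$ be the smallest factor such that
$\LOO_m \leq A(Q,t) K_m$ whenever the constraint holds. Let $\bar A(Q,t)$ be
the smallest factor such that $\E \LOO_m \leq \bar A(Q,t) (\E K_m + 1)$
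whenever it holds almost surely for an i.i.d.\ sample. The value $t = \infty$
stands for the hard margin machine.

\begin{corollary}[Optimal factors]
There is an absolute constant $c > 0$ such that, for $Q \geq 3$ and
$1.6 \cdot 10^7 \leq t \leq \infty$,
$$
c \ln \min(Q,t) \leq \bar A(Q,t) \leq 1920 \ln(2Q),
\qquad
c \min(Q,t) \leq A(Q,t) \leq 6t .
$$
In particular, $\bar A(Q,t)$ is of order $\ln Q$ for the hard margin machine,
and for the $\MS$ when $t \geq Q^a$ with $a > 0$ fixed. For $t \leq Q$,
$A(Q,t)$ is of order $t$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{th:upper} and \ref{th:every}. For the lower
bounds, apply Theorem~\ref{th:lower} with $r = 1$, recalling that
$\D_m^2 \leq 8$ and $K_m + 1 \leq 97 Q$. Take $N = Q-1$ if $t = \infty$.
Otherwise, take $C = t/8$ and
$N = \min(Q-1, \lfloor 10^{-6} C \rfloor) \geq 2$.
\end{proof}

\section{Conclusions and Future Work}
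\label{sec:conclusion}

On random samples, the factor $Q^3$ in the radius-margin bound of
\cite{MonGue08} can be replaced with a multiple of $\ln Q$, and with nothing
of smaller order. The criterion $K_m$ is unchanged, and it now bounds the risk
with high probability. By a union bound, this guarantee extends to a selection
among finitely many kernels and values of $C$. On arbitrary samples, the hard
margin machine requires a factor of order at least $Q$. We have not addressed
the conjectured inequality $\LOO_m \leq Q K_m$ itself.

Two questions are left open by our bounds. First, the numerical constants are
far apart, and those of Theorem~\ref{th:upper} would have to be reduced for
the bound to be useful with few categories. Second, the exact order of
$\bar A(Q,t)$ is not determined when $t$ is unbounded but smaller than every
power of $Q$. Our results place it between $\ln t$ and $\min(t, \ln Q)$.

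\end{document}
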